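# Memory and exact controllability for parabolic Neural Partial Differential Equations with bounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parabolic Neural PDE is trained through its diffusion matrix $\beta(x,t)$, subject to the bounds $bI\le\beta\le BI$. We ask how much of its input such a network is forced to remember. We measure this by the least possible rank of its input–output map on the torus $\mathbb T^d$.

For $d\ge5$, we prove that this rank equals the number of lattice points $k\in\mathbb Z^d$ with $|k|^2\le b/(B-b)$. For every $d\ge3$, it equals one if and only if $B>2b$. The same inequality decides whether the network can interpolate exactly, up to a small gain, between arbitrary independent inputs and arbitrary band-limited targets. Finally, we show that the depth needed to reach rank one has the exact order $(B-2b)^{-1/2}$ near the threshold.

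**Contents**

1. Introduction
2. Neural Partial Differential Equations with Bounded Weights
3. Memory and Exact Control of Parabolic Equations
4. Control Time near the Critical Contrast
5. Conclusion

## 1. Introduction

A neural network used for classification has to discard information, since two images with the same label should produce the same output. Convolutional networks usually do this with pooling layers. A residual layer with a small step is invertible and discards nothing.

Ruthotto and Haber [17] modelled deep residual convolutional networks by partial differential equations. Bensoussan, Tran and Wang [2] allowed the coefficients to depend on space and time, which turns training into a control problem in the coefficients. They derive a dual system under pointwise bounds on the controls, and they leave open whether the training loss can be exactly zero. For two samples with the same target, zero loss requires a failure of backward uniqueness.

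Backward uniqueness holds when the diffusion matrix is Lipschitz in time, by Lions and Malgrange [9]; see Del Santo and Prizzi [4] for the Osgood condition. Following an idea of Pliś [14], Miller [12] and Mandache [11] constructed equations with Hölder coefficients for which one specially chosen solution vanishes in finite time. The solution passes through Fourier modes of higher and higher frequency. Recently, Krymskii, Logunov and Pagano [7] and Rowan [15] used such cascades to obtain particular solutions with superexponential decay under a bounded drift. For abstract parabolic equations with bounded spectral gaps, Eden, Kalantarov and Zelik [5] obtained superexponential decay of all solutions, using nonlocal perturbations. These works do not determine how many solutions can be destroyed under prescribed ellipticity bounds.

In this work we call the least rank of the input–output map the *memory* of the network, and we study it as a function of the contrast $B/b$. We compute it for every contrast in dimension $d\ge5$. In dimension $d\ge3$, we show that $B/b=2$ is the exact threshold both for rank one and for exact interpolation (see Section 3). In Section 4 we find the rate at which the control time diverges at this threshold.

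*Our aim is to determine exactly what the bounds on the weights allow a parabolic Neural PDE to forget.*

Several tools are borrowed. The lower bound is a cone condition of the kind used for inertial manifolds [10]. The controls come from the moment method [6], applied around a specially chosen reference control as in Coron's return method [3]. We alternate control and dissipation as Lebeau and Robbiano do [8]; see [1] for bilinear control to a single eigensolution. Seeding a slower mode, waiting until it dominates and then removing the error is the mechanism of [14, 12, 15]. The additional ingredient here is Lemma 3.6, which controls all couplings between frequencies up to $M$ at once, at cost $e^{CM\log M}$.

We remark that Neural ODEs with Lipschitz vector fields have injective flows, so their simultaneous controllability [16] concerns distinct targets. The loss of rank studied here has no counterpart for them.

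## 2. Neural Partial Differential Equations with Bounded Weights

### 2.1. From the training problem to the propagator

The parabolic network of [2] is
$$
\partial_t m-\nabla\cdot(\beta\nabla m)+\alpha\cdot\nabla m+\theta m=\sigma(\gamma m+\delta), \tag{2.1}
$$
where $\sigma$ is Lipschitz and $\sigma(\delta)=0$. Given inputs $m_0^i$ and targets $m_T^i$, one minimizes
$$
\sum_{i=1}^S\|m^i(\cdot,T)-m_T^i\|^2 \tag{2.2}
$$
over coefficients common to all samples.

We work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge2$, with normalized measure. This corresponds to periodic padding. We train only $\beta$ and set $\alpha=\theta=\gamma=0$, so that the network is
$$
\partial_t m=\nabla\cdot(\beta\nabla m). \tag{2.3}
$$

**Definition 2.1.** Let $0<b<B$. A control $\beta(x,t)$ is *admissible* if it is measurable, real and symmetric, and $bI\le\beta\le BI$. We write $U_\beta(t,s)$ for the solution operator of (2.3) on $L^2(\mathbb T^d)$, and we call $U_\beta=U_\beta(T,0)$ a *propagator of duration* $T$. The *memory* $\mathfrak r_d(b,B)$ is the least rank of a propagator, over all admissible controls and all finite durations.

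Propagators are contractions which commute with complex conjugation, fix the constants and preserve the mean. A propagator of rank one is therefore the *global average pooling* operator $\Pi f=\int f$.

*What is the memory of the network, and when can the loss (2.2) be made zero?*

**Remark 2.2.** The analysis in [2] is carried out on $\mathbb R^d$, where the rank is always infinite. Indeed, the energy estimate gives $|\langle U_\beta f-f,f\rangle|\le B\sqrt{T/2b}\,\|f\|\,\|\nabla f\|$, so $U_\beta$ is injective on functions with Fourier support in a small ball. This is why we use a compact domain.

### 2.2. Notation and energy estimates

The norm $\|\cdot\|$ is the $L^2$ norm or the associated operator norm. Constants $C,c>0$ depend only on $d,b,B$, unless stated otherwise. We set
$$
\bar b=\frac{B+b}2,\quad r=\frac{B-b}2,\quad e_k(x)=e^{ik\cdot x},\quad Z_M=\{k\in\mathbb Z^d:0<|k|\le M\},\quad \varepsilon_M=e^{-M^{3/2}}.
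$$
A set $\Lambda\subset\mathbb Z^d$ is *symmetric* if $\Lambda=-\Lambda$, and $P_\Lambda$ is the projection onto its modes. A family of functions $(f_k)_{k\in\Lambda}$ is *real* if $f_{-k}=\overline{f_k}$. An array $(y_{lk})$ is *real* if $y_{-l,-k}=\overline{y_{lk}}$.

For vectors $v\neq0$ and $w$, a multiple of a reflection gives a symmetric matrix of norm $|w|/|v|$ that sends $v$ to $w$. For a constant symmetric matrix $Q$, write $Q(k)=k\cdot Qk$. Since $Q(k)-Q(l)=(k-l)\cdot Q(k+l)$, it follows that
$$
\max_{bI\le Q\le BI}\big(Q(k)-Q(l)\big)=\bar b\,(|k|^2-|l|^2)+r\,|k-l|\,|k+l|. \tag{2.4}
$$

If $\partial_tw=\nabla\cdot(\beta\nabla w+J)$ and $w(0)=0$, then
$$
\sup_t\|w\|+\|\nabla w\|_{L^2_{x,t}}\le C\|J\|_{L^2_{x,t}}.
$$
For a bounded, possibly complex, matrix field $h$, let $(\mathcal L_\beta h)f$ be the final value of $w$ when $J=h\nabla U_\beta(t,0)f$. If $\beta$ and $\beta+h$ are admissible, two applications of this estimate give
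$$
\|U_{\beta+h}-U_\beta\|\le C\|h\|_\infty,\qquad \|U_{\beta+h}-U_\beta-\mathcal L_\beta h\|\le C\|h\|_\infty^2. \tag{2.5}
$$

We shall often concatenate countably many admissible controls with summable durations. The result is admissible. Since solutions are continuous in $L^2$, the final state is the limit of the intermediate states.

## 3. Memory and Exact Control of Parabolic Equations

Let $N_d(s)=\#\{k\in\mathbb Z^d:|k|^2\le s\}$.

**Theorem 3.1.** *Let $0<b<B$. If $d\ge5$, then*
$$
\mathfrak r_d(b,B)=N_d\Big(\frac b{B-b}\Big).
$$
*For every $d\ge2$, the memory is finite and at least $N_d(b/(B-b))$. For $d\ge3$, it is at most $N_d\big(2(B+b)/(B-b)\big)$.*

**Theorem 3.2.** *Let $d\ge3$. The following statements are equivalent.*

1. *$B>2b$.*
2. *Some propagator sends $\cos x_1$ to $0$.*
3. *$\Pi$ is a propagator.*
4. *For all real inputs $m_0^1,\dots,m_0^S\in L^2$ that are linearly independent modulo constants, and all real trigonometric polynomials $\varphi^1,\dots,\varphi^S$ of mean zero, there are $T,\varepsilon_*>0$ with the following property. For each real $\varepsilon$ with $|\varepsilon|\le\varepsilon_*$, some admissible control makes the loss (2.2) equal to zero for the targets*
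$$
m_T^i=\Pi m_0^i+\varepsilon\varphi^i .
$$

*If $d=2$, statements 2–4 fail for $B\le2b$ and hold for $B>\frac{3+\sqrt5}2\,b$.*

**Remark 3.3.** Our controls are smooth in $x$, with derivative bounds uniform in $t$, and measurable in $t$. Finite rank is impossible for controls that are Lipschitz in $t$, by [9]. It is also impossible for controls independent of $x$, whose propagators are nonvanishing Fourier multipliers. For inputs of mean zero, a gain $\varepsilon>0$ in statement 4 can be removed by adding the constant control $\theta=T^{-1}\log\varepsilon$.

We first prove the lower bound. We then construct exact transfers between Fourier modes, and use them on the high and the low frequencies in turn.

### 3.1. The invariant cone

**Proposition 3.4.** *Let $n\ge0$ be an integer with $n\le b/(B-b)$. If $f$ has frequencies in $\{|k|^2\le n\}$, then every propagator of duration $T$ satisfies $\|U_\beta f\|\ge e^{-BnT}\|f\|$.*

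*Proof.* We may take $f$ real. Split the solution as $p+q$, where $p$ contains the frequencies $|k|^2\le n$. Test (2.3) with $p-q$. The cross terms cancel because $\beta$ is symmetric, so
$$
\frac12\frac d{dt}\big(\|p\|^2-\|q\|^2\big)=-\int\beta\nabla p\cdot\nabla p+\int\beta\nabla q\cdot\nabla q\ \ge\ -Bn\|p\|^2+b(n+1)\|q\|^2 .
$$
The hypothesis says that $b(n+1)\ge Bn$. Hence $\|p\|^2-\|q\|^2\ge e^{-2Bnt}\|f\|^2$. ∎

**Remark 3.5.** The obstruction survives small lower-order controls. The difference of two solutions of (2.1) solves a linear equation with drift $\alpha$ and a potential bounded by $V=\|\theta\|_\infty+\mathrm{Lip}(\sigma)\|\gamma\|_\infty$. For $n=1$, the new terms in the computation above are bounded by
$$
(\|\alpha\|_\infty+V)\|p\|^2+\big(\tfrac34\|\alpha\|_\infty+\tfrac12V\big)\|\nabla q\|^2 .
$$
Thus, if $B+\frac52\|\alpha\|_\infty+2V\le2b$, two inputs that differ by $\cos x_1$ never have the same output under (2.1).

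### 3.2. Controlling a finite block of the propagator

We shall linearize around a control $\beta_0(t)$ with primitive $G(t)$. The coupling from mode $k$ to mode $l$ is then a moment against $e^{(l+k)\cdot G(t)(l-k)}$. For $\beta_0=\bar bI$, many of these exponentials coincide. The next lemma chooses $\beta_0$ so as to separate them.

**Lemma 3.6.** *For every sufficiently large integer $M$, there is a measurable symmetric matrix function $\beta_0(t)$ on $[0,\tau]$, $\tau=M^{-2}$, with $|\beta_0-\bar bI|\le r/2$ and the following property. Set $G(t)=\int_0^t\beta_0$. For each $n\in Z_{2M}$ there are real functions $\chi_{n,s}$ such that, for all $s,s'\in Z_{2M}\cup\{0\}$,*
$$
\int_0^\tau\chi_{n,s}(t)\,e^{s'\cdot G(t)n}\,dt=\delta_{ss'},\qquad\|\chi_{n,s}\|_\infty\le e^{CM\log M}.
$$

*Proof.* **Step 1. Reduction to one vector $n$.** The exponentials lie between $e^{-4B}$ and $e^{4B}$. By inverting their Gram matrix, it suffices to arrange that
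$$
\int_0^\tau\Big|\sum_s a_se^{s\cdot G(t)n}\Big|^2dt\ \ge\ e^{-CM\log M}\sum_s|a_s|^2 \tag{3.1}
$$
for every $n$ and every vector $a=(a_s)$.

Divide $[0,\tau]$ into equal intervals, one for each $n$. For large $M$, their length is at least $M^{-d-3}$. We prove (3.1) using only the interval assigned to $n$. Let $t_0$ be its left endpoint and put $v(t)=(G(t)-G(t_0))n$. After absorbing the factors $e^{s\cdot G(t_0)n}$ into $a_s$, we have to estimate
$$
F(t)=\sum_sa_se^{s\cdot v(t)}.
$$

**Step 2. A path through an interpolation grid.** Put $\omega_1=n/|n|$. By the remark preceding (2.4), we can choose $\beta_0$ so that $v'=\bar b|n|w$, for any unit vector $w$ with
$$
|w-\omega_1|\le r/(2\bar b). \tag{3.2}
$$
Complete $\omega_1$ to an orthonormal basis $(\omega_i)$. Set $u_1=\omega_1$ and $u_i=\omega_1+\frac r{8\bar b}\omega_i$ for $i\ge2$. The matrix with columns $u_i$ has an inverse of norm at most $C$.

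Let $N=4dM$, $\eta=M^{-d-5}$ and $\mathbf 1=(1,\dots,1)$. For $j\in\{0,\dots,N\}^d$, define
$$
z^j=\mathbf 1+\sum_{i=1}^dj_i\,\eta^i\,u_i,\qquad v^j=\log z^j,
$$
where the logarithm is taken componentwise. List these points in lexicographic order, starting from $v^0=0$.

When the digit $j_i$ increases by one and the later digits return to zero, $z^j$ changes by $\eta^i(u_i+O(N\eta))$. Since $z^j=\mathbf 1+O(N\eta)$, the same is true of $v^j$. For large $M$, the direction of every such step satisfies (3.2).

There are at most $(N+1)^i$ steps of type $i$. The polygonal path through the $v^j$ therefore has length at most $CN\eta\le CM^{-d-4}$, and $v$ can traverse it within the assigned interval. For the remaining time we take $\beta_0=\bar bI$.

**Step 3. Interpolation.** The polynomial $P(z)=\sum_sa_sz^{s+2M\mathbf 1}$ has total degree at most $N$. Since $v$ visits every $v^j$, we have $|P(z^j)|\le C\max|F|$.

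Use the affine coordinates $y$ defined by $z=\mathbf 1+\sum_i y_i\eta^iu_i$. In these coordinates $P$ has degree at most $N$ in each variable, and the $z^j$ form the grid $\{0,\dots,N\}^d$. On the torus $|z_1|=\dots=|z_d|=1$ we have $|y_i|\le C\eta^{-d}$. Each Lagrange polynomial for the nodes $0,\dots,N$ is bounded at $y_i$ by $(|y_i|+N)^N$. Parseval's identity and tensor-product interpolation give
$$
|a|\le\max_{|z_1|=\dots=|z_d|=1}|P(z)|\le e^{CM\log M}\max|F| .
$$
Finally, $|F'|\le M^C|a|$. So $|F|$ exceeds half of its maximum on an interval of length at least $e^{-CM\log M}$, and (3.1) follows. ∎

**Proposition 3.7.** *There is an integer $M_0$ such that the following holds for every integer $M\ge M_0$. Let $\Lambda\subset Z_M$ be symmetric. Let $(f_k)_{k\in\Lambda}$ be a real family of mean-zero functions with $\|f_k-e_k\|\le\varepsilon_M$. Let $(y^*_{lk})$, indexed by $k\in\Lambda$ and $l\in Z_M\setminus\{k\}$, be a real array with $|y^*_{lk}|\le\varepsilon_M$. Then there is a propagator $U$ of duration $\tau=M^{-2}$ such that*
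$$
\langle Uf_k,e_l\rangle=y^*_{lk},\qquad|\langle Uf_k,e_k\rangle|\ge e^{-2B|k|^2\tau}.
$$

*Proof.* Take $\beta_0$ from Lemma 3.6. For $h=\sum_n\hat h_n(t)e_n$, Duhamel's formula gives
$$
\langle(\mathcal L_{\beta_0}h)e_k,e_l\rangle=-e^{-l\cdot G(\tau)l}\int_0^\tau\big(l\cdot\hat h_{l-k}(t)k\big)\,e^{(l+k)\cdot G(t)(l-k)}\,dt. \tag{3.3}
$$
For distinct $k,l\in Z_M$, define the symmetric matrix field
$$
h_{lk}=-e^{l\cdot G(\tau)l}\,\frac{l\otimes k+k\otimes l}{|k|^2|l|^2+(k\cdot l)^2}\;\chi_{l-k,\,l+k}(t)\,e_{l-k}(x).
$$
The pair $(l,k)$ is determined by $l-k$ and $l+k$. By (3.3), the matrix of $\mathcal L_{\beta_0}h_{lk}$ on $Z_M\times Z_M$ has the entry $1$ at $(l,k)$ and zeros elsewhere.

For a real array $y$, put $h[y]=\operatorname{Re}\sum y_{lk}h_{lk}$. Replacing $h$ by $\bar h$ replaces the entry at $(l,k)$ by the conjugate of the entry at $(-l,-k)$. Hence $\mathcal L_{\beta_0}h[y]$ has off-diagonal entries $y_{lk}$ and zero diagonal. Moreover,
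$$
\|h[y]\|_\infty\le e^{CM\log M}\max|y_{lk}|. \tag{3.4}
$$

Consider the compact convex set of real arrays with $\max|y_{lk}|\le3\varepsilon_M$. For large $M$, the control $\beta_0+h[y]$ is admissible for all such $y$. Define
$$
\Phi(y)_{lk}=\langle U_{\beta_0+h[y]}f_k,e_l\rangle .
$$
This is a real array. By (2.5), it depends continuously on $y$. Since $U_{\beta_0}$ is diagonal, (2.5) and (3.4) also give
$$
|\Phi(y)_{lk}-y_{lk}|\le\varepsilon_M+e^{CM\log M}\varepsilon_M^2\le2\varepsilon_M .
$$
By Brouwer's theorem, the map $y\mapsto y^*+y-\Phi(y)$ has a fixed point. There $\Phi(y)=y^*$.

The same estimate on the diagonal gives $|\langle Uf_k,e_k\rangle|\ge e^{-B|k|^2\tau}-2\varepsilon_M$. For large $M$ this is at least $e^{-2B|k|^2\tau}$, because $M^{-2}\le|k|^2\tau\le1$. ∎

The perturbation $h[y]$ has spatial frequencies at most $2M$ and, for large $M$, size at most $\varepsilon_M^{1/2}$. Each of its spatial derivatives is therefore bounded independently of $M$. All controls in this section are concatenations of these controls and constant matrices, which gives the regularity stated in Remark 3.3.

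### 3.3. Exact transfer between Fourier modes

We say that a propagator $U$ of duration $T$ *keeps* the mode $k$ if $Ue_k=c_ke_k$ with $|c_k|\ge e^{-2B|k|^2T}$. This property is preserved under concatenation.

**Proposition 3.8.** *Let $K\ge M_0$ be an integer and let $\Lambda\subset Z_K$ be symmetric. Let $(f_k)_{k\in\Lambda}$ be a real family of mean-zero functions with $\|f_k-e_k\|\le\varepsilon_{2K}$. Then there is a propagator $U$ of duration $T\le CK^{-1/2}$ such that $Uf_k=c_ke_k$ and $|c_k|\ge e^{-2B|k|^2T}$ for all $k\in\Lambda$.*

*Proof.* Suppose that $M\ge2K$ and $\|f_k-e_k\|\le\varepsilon_M$. Apply Proposition 3.7 with $y^*=0$. The image of $f_k$ is a multiple of $e_k$, of modulus at least $e^{-2B}$, plus a function of norm at most $2$ with frequencies $|l|>M$.

Now use $\beta=\bar bI$ for a time $C_1M^{-1/2}$. The state becomes $a_k(e_k+w_k)$, where $w_k\perp e_k$ and
$$
\|w_k\|\le2e^{2B}\exp\big(-\tfrac34\bar b\,C_1M^{3/2}\big)\le\varepsilon_{2M}
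$$
for a suitable constant $C_1$. Also $|a_k|\ge e^{-2B|k|^2t}$, where $t$ is the duration of the two steps. The family $(e_k+w_k)$ is real and has mean zero, so we can repeat the procedure with $2M$.

Do this for $M=2K,4K,8K,\dots$. The durations sum to at most $CK^{-1/2}$, the relative errors tend to zero, and the lower bounds multiply. ∎

**Proposition 3.9.** *Let $K\ge M_0$ be an integer, let $\Lambda\subset Z_K$ be symmetric, and let $\iota:\Lambda\to Z_K$ be an odd injection. Suppose that a constant admissible matrix $Q$ and a number $\mathfrak g>0$ satisfy*
$$
Q(k)-Q(\iota k)\ge\mathfrak g\qquad\text{whenever }\iota k\ne k .
$$
*Then there is a propagator $U$ of duration at most $C(K^{3/2}/\mathfrak g+K^{-1/2})$ such that $Ue_k=c_ke_{\iota k}$ with $c_k\neq0$ for all $k\in\Lambda$. It keeps every mode fixed by $\iota$.*

*Proof.* Choose an integer $M$ with $2K\le M\le CK$ and $bM^2\ge2BK^2$. Apply Proposition 3.7 with $f_k=e_k$. Take $y^*_{\iota k,k}=\varepsilon_M$ when $\iota k\ne k$, and let all other entries be zero. If $\iota k\ne k$, the image of $e_k$ is
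$$
a_ke_k+\varepsilon_Me_{\iota k}+w_k,
$$
where $|a_k|\le1$, $\|w_k\|\le1$, and $w_k$ has frequencies $|l|>M$. If $\iota k=k$, the middle term is absent and $|a_k|\ge e^{-2B}$.

Next use $\beta=Q$ for a time $t$. For $|l|>M$ we have $Q(l)-Q(\iota k)\ge BK^2$. In both cases the state is now a nonzero multiple of a function whose distance from $e_{\iota k}$ is at most
$$
C\varepsilon_M^{-1}\big(e^{-\mathfrak gt}+e^{-BK^2t}\big).
$$
This is at most $\varepsilon_{2K}$ for some $t\le C(K^{3/2}/\mathfrak g+K^{-1/2})$. The normalized states form a real family indexed by $\iota(\Lambda)$, and Proposition 3.8 finishes the transfer. Each of the three steps satisfies the required lower bound on the fixed modes. ∎

### 3.4. Controlling the high frequencies

**Proposition 3.10.** *There is $R_0$ such that, for every $R\ge R_0$, some propagator of duration at most $CR^{-1/2}$ keeps all modes $|k|\le R$ and annihilates all modes $|k|>R$.*

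*Proof.* **Step 1. An outward move.** Fix $\mu$ with $1<\mu<\min(2,\sqrt{B/b})$. Given $z\in\mathbb Z^d\setminus\{0\}$, let $Q$ have the eigenvalue $B$ along $z$ and the eigenvalue $b$ on $z^\perp$. Let $z'$ be a lattice point nearest to a vector of length $\mu|z|$ in $z^\perp$. There is $c_0>0$ such that, for large $|z|$,
$$
(1+c_0)|z|\le|z'|\le2|z|,\qquad Q(z)-Q(z')\ge c_0|z|^2. \tag{3.5}
$$
Fix $\rho\in(0,\frac12)$ with $(1+c_0)(1-\rho)-\rho>1$ and $24B\rho\le c_0$.

**Step 2. Removing a cluster.** Let $K$ be large, let $\Sigma=Z_K\setminus Z_{(1-\rho)K}$, and let $\Lambda\subset Z_K$ be symmetric. Fix $z_0\in\Sigma$ and set
$$
Y=\{y:\ |y|\le\rho K,\ z_0+y\in\Lambda\cap\Sigma\}.
$$
We annihilate the modes in $\pm(z_0+Y)$ and keep the rest of $\Lambda$.

Iterating Step 1 gives points $z_{i+1}=z_i'$ and matrices $Q_i$. Each cluster $z_i+Y$ is disjoint from its negative, because $\rho K<|z_i|$. For $i\ge1$ it lies outside $Z_K$, by the choice of $\rho$. Since $K\le2|z_i|$, we have for $y\in Y$
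$$
Q_i(z_i+y)-Q_i(z_{i+1}+y)\ \ge\ c_0|z_i|^2-6B\rho K|z_i|\ \ge\ \tfrac12c_0|z_i|^2 .
$$
Proposition 3.9, with cutoff $\lceil3|z_i|\rceil$, therefore moves $\pm(z_i+y)$ to $\pm(z_{i+1}+y)$ for all $y\in Y$. It keeps the modes of $\Lambda$ outside $\pm(z_0+Y)$, and it takes time at most $C|z_i|^{-1/2}$.

By (3.5), these times sum to at most $CK^{-1/2}$. A solution starting from a mode of the cluster passes through bounded multiples of modes whose frequencies tend to infinity. These states tend weakly to zero, so the final state is zero.

**Step 3. Removing a shell.** The shell $\Sigma$ is covered by at most $C$ balls of radius $\rho K$ with centers in $\Sigma$. Apply Step 2 to each center in turn, taking for $\Lambda$ the modes of $Z_K$ not yet annihilated. In time at most $CK^{-1/2}$, this annihilates $\Sigma$ and keeps $Z_{(1-\rho)K}$.

**Step 4. Removing all shells.** Let $K_j=(1-\rho)^{-j}R$ for $j\ge1$, and let $T_j$ be the duration of Step 3 for $K=K_j$. Put $t_j=\sum_{i>j}T_i$. Then $t_j\downarrow0$ and $t_0\le CR^{-1/2}$. Use the $j$-th control on $(t_j,t_{j-1})$, so that the highest shells are treated first.

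The operator $U_\beta(t_0,t_j)$ annihilates the modes $R<|k|\le K_j$ and keeps the modes $|k|\le R$. For each fixed $k$,
$$
\|U_\beta(t_0,0)e_k-U_\beta(t_0,t_j)e_k\|\le\|U_\beta(t_j,0)e_k-e_k\|\to0\qquad\text{as }j\to\infty .
$$
Hence $U_\beta(t_0,0)$ has the required properties. ∎

### 3.5. Controlling the low frequencies

For nonzero $k,l\in\mathbb Z^d$, write $k\to l$ if $Q(l)<Q(k)$ for some constant admissible $Q$. By (2.4),
$$
k\to l\qquad\text{whenever }|l|\le|k|\text{ and }l\ne\pm k. \tag{3.6}
$$
A *level* is a positive integer of the form $|k|^2$. We call the level $n$ *open* if $k\to l$ for some $k,l$ with $|k|^2=n<|l|^2$.

**Assumption 3.11.** The number $n_*\ge0$ is such that every level $n>n_*$ is open. We write $\mathcal F=\{k\in\mathbb Z^d:|k|^2\le n_*\}$.

**Proposition 3.12.** *Under Assumption 3.11, let $\Lambda\subset\mathbb Z^d\setminus\mathcal F$ be finite and symmetric, and let $\iota:\Lambda\to\mathbb Z^d\setminus\mathcal F$ be an odd injection. Then there are a propagator $U$ and nonzero numbers $c_k$ such that*
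$$
Ue_k=c_ke_k\ \ (k\in\mathcal F),\qquad Ue_k=c_ke_{\iota k}\ \ (k\in\Lambda),\qquad Ue_k=0\ \ \text{otherwise}.
$$

*Proof.* Choose $R\ge R_0$ so large that $Z_R\cup\{0\}$ contains $\mathcal F$, $\Lambda$ and $\iota(\Lambda)$. Apply Proposition 3.10, and place a token on each pair $\pm k$ in $Z_R\setminus\mathcal F$.

Suppose that $\pm k$ carries a token, that $\pm l\notin\mathcal F$ carries none, and that $k\to l$. Proposition 3.9 then moves $e_{\pm k}$ to nonzero multiples of $e_{\pm l}$, while keeping $\mathcal F$ and all other occupied modes. We regard this as a move of the token.

We first move all tokens out of $Z_R$. Let $\pm k_0$ be an occupied pair in $Z_R$. By (3.6) and Assumption 3.11, there is a chain $k_0\to k_1\to\cdots$ of distinct pairs outside $\mathcal F$, with $|k_i|\to\infty$. Choose an unoccupied $k_j$ with $|k_j|>R$, and let $0=i_0<\dots<i_p<j$ be the occupied indices below $j$. Slide the token at index $i_p$ along the chain to $j$, then the token at $i_{p-1}$ to $i_p$, and so on. The net effect is to vacate $\pm k_0$ and occupy $\pm k_j$. After finitely many repetitions, $Z_R$ contains no token.

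Next, for each pair $\pm k$ in $\Lambda$, use (3.6) to move the token that started there to $\pm\iota k$. Either choice of sign is allowed, since $Q(l)=Q(-l)$. A second application of Proposition 3.10 annihilates the remaining tokens. ∎

**Proposition 3.13.** *Under Assumption 3.11, let $\Lambda\subset\mathbb Z^d\setminus\mathcal F$ be finite and symmetric. Let $L=P_\Lambda LP_\Lambda$ be a linear operator commuting with complex conjugation. Then there are $T,\varepsilon_*>0$ such that, for each real $\varepsilon$ with $|\varepsilon|\le\varepsilon_*$, some propagator of duration $T$ equals $D_\varepsilon+\varepsilon L$. Here $D_\varepsilon$ is a Fourier multiplier whose symbol has support $\mathcal F$.*

*Proof.* Choose an integer $q$ so large that $q\Lambda$ is disjoint from $\Lambda\cup\mathcal F$. Let $W_1$ be given by Proposition 3.12 for the identity map of $\Lambda$, with factors $c_k$. Let $W_2$ be given by that proposition for the map $ql\mapsto l$ on $q\Lambda$, with factors $c'_{ql}$.

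Fix $M\ge M_0$ such that $Z_M\cup\{0\}$ contains all these sets. Apply Proposition 3.7 to the index set $(\Lambda\cup\mathcal F)\setminus\{0\}$, with $f_k=e_k$ and
$$
y^*_{ql,k}=\frac{\varepsilon\,\langle Le_k,e_l\rangle}{c_k\,c'_{ql}}\qquad(k,l\in\Lambda),
$$
all other entries being zero. This array is real, and it is bounded by $\varepsilon_M$ when $|\varepsilon|$ is small. Let $U$ be the resulting propagator.

Then $W_2UW_1e_k$ equals $\varepsilon Le_k$ for $k\in\Lambda$, a nonzero multiple of $e_k$ for $k\in\mathcal F$, and zero otherwise. ∎

It remains to decide which levels are open. We use two classical facts. By Legendre's theorem, every positive integer congruent to $1$ or $2$ modulo $4$ is a sum of three squares. By Mordell's theorem [13], every positive definite form $a_1X^2+2a_2XY+a_3Y^2$ with $a_1,a_2,a_3\in\mathbb Z$ is a sum of five squares of linear forms with integer coefficients.

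**Lemma 3.14.** *Assumption 3.11 holds in each of the following cases:*

- *(a) $d\ge5$ and $n_*=b/(B-b)$;*
- *(b) $d\ge3$ and $n_*=2(B+b)/(B-b)$;*
- *(c) $d\ge3$, $B\ge2b$ and $n_*=1$;*
- *(d) $d\ge3$, $B>2b$ and $n_*=0$;*
- *(e) $d=2$, $B>\frac{3+\sqrt5}2b$ and $n_*=0$.*

*Proof.* If $k\perp l$, the right side of (2.4) is $B|k|^2-b|l|^2$. Mordell's theorem, applied to $nX^2+(n+1)Y^2$, gives orthogonal vectors $k,l\in\mathbb Z^5$ with $|k|^2=n$ and $|l|^2=n+1$. Thus $n$ is open when $Bn>b(n+1)$. This proves (a).

Now let $|k|^2=n<n'=|l|^2$. As $l$ runs over its signed permutations, the average of $(k\cdot l)^2$ is $nn'/d$. Also,
$$
|k-l|^2|k+l|^2=(n+n')^2-4(k\cdot l)^2 .
$$
By (2.4), the level $n$ is therefore open if
$$
(n'-n)^2<(r/\bar b)^2\big((n+n')^2-4nn'/d\big). \tag{3.7}
$$
For $d\ge3$ it suffices that
$$
\frac{n'-n}{n'+n}<\sqrt{\tfrac23}\;\frac r{\bar b}. \tag{3.8}
$$

By Legendre's theorem we can take $n'\le n+3$. Then (3.8) holds for $n>2\bar b/r$, which proves (b).

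The numbers $2,3,4,6$ and their products with powers of $4$ are levels. So for $n\ge2$ we can take $n'\le3n/2$, and the left side of (3.8) is at most $1/5$. If $B\ge2b$, then $r/\bar b\ge1/3$ and the right side exceeds $1/4$. This proves (c). For (d), level $1$ is opened by the orthogonal pair $(1,0,0)$, $(0,1,1)$.

If $d=2$, then $n'=2n$ is a level, and (3.7) becomes $r/\bar b>1/\sqrt5$. This is the condition in (e). ∎

### 3.6. Proof of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* The lower bound is Proposition 3.4 with $n=\lfloor b/(B-b)\rfloor$. Finiteness follows from Proposition 3.10. Proposition 3.12 with $\Lambda=\emptyset$ gives a propagator of rank $N_d(n_*)$. The upper bounds follow from Lemma 3.14 (a) and (b). ∎

*Proof of Theorem 3.2.* Statement 3 implies statement 2. So does statement 4, applied with $S=1$, $m_0^1=\cos x_1$ and $\varphi^1=0$. If $B\le2b$, statement 2 fails by Proposition 3.4 with $n=1$. These implications hold for all $d\ge2$.

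Suppose now that $d\ge3$ and $B>2b$, or that $d=2$ and $B>\frac{3+\sqrt5}2b$. By Lemma 3.14 we may take $\mathcal F=\{0\}$. Proposition 3.12 with $\Lambda=\emptyset$ gives statement 3.

For statement 4, take $\Lambda=Z_N$ with $N$ so large that $\Lambda$ contains the frequencies of the $\varphi^i$ and the functions $P_\Lambda m_0^i$ are linearly independent. This is possible because their Gram matrix converges to that of the functions $m_0^i-\Pi m_0^i$. Choose a real operator $L=P_\Lambda LP_\Lambda$ with $Lm_0^i=\varphi^i$. Proposition 3.13 gives the propagator $\Pi+\varepsilon L$, which has zero loss. ∎

## 4. Control Time near the Critical Contrast

Let $d\ge3$ and $B>2b$. Let $T_*(b,B)$ be the infimum of the durations of propagators equal to $\Pi$. In this section, constants depend only on $d$ and $b$, and we write $\nu=B-2b$.

**Theorem 4.1.** *For $2b<B\le3b$,*
$$
c\,(B-2b)^{-1/2}\le T_*(b,B)\le C\,(B-2b)^{-1/2}.
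$$

**Remark 4.2.** The transfer of Proposition 3.9 from level $1$ to level $2$ has gap $\mathfrak g=\nu$, so it takes a time of order $\nu^{-1}$. To obtain the sharp order, we keep the two modes coupled throughout the transfer.

We denote by $E$ the $2d$-dimensional space of real functions with frequencies $|k|=1$.

### 4.1. The lower bound

**Proposition 4.3.** *Let $0<\nu\le b$. If a propagator of duration $T$ annihilates $\cos x_1$, then $T\ge c\,\nu^{-1/2}$.*

*Proof.* Write the solution as $p+q$, with $p\in E$ and $q\perp E$. Set $X=\|p\|^2$, $Y=\|q\|^2$ and $\mathfrak a(v,w)=\int\beta\nabla v\cdot\nabla w$. Then
$$
X'=-2\mathfrak a(p,p)-2\mathfrak a(p,q),\qquad Y'=-2\mathfrak a(q,q)-2\mathfrak a(p,q).
$$
By the Cauchy–Schwarz inequality,
$$
(X-\tfrac12Y)'\ge-\tfrac94\mathfrak a(p,p)\ge-\tfrac94BX .
$$
As long as $Y\le X$, we have $X\le2(X-\frac12Y)$, so $X-\frac12Y$ decays at most exponentially. Since $Y(0)=0$ and $X(T)=0$, the ratio $Y/X$ must reach $1$ while $X$ is still positive. Hence there is a time interval on which $z=\frac12\log(X/Y)$ passes from $1$ to $0$ and stays in $[0,1]$.

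On that interval,
$$
z'=-\frac{\mathfrak a(p,p)}X+\frac{\mathfrak a(q,q)}Y+\mathfrak a(p,q)\,\frac{X-Y}{XY}.
$$
Define $\varrho\ge0$ by $\varrho^2Y=\mathfrak a(q,q)-b\|\nabla q\|^2$. Since $\int\nabla p\cdot\nabla q=0$, the Cauchy–Schwarz inequality for $\beta-bI$ gives
$$
|\mathfrak a(p,q)|\le\varrho\sqrt{(B-b)XY}.
$$
Also $\|\nabla q\|^2\ge2Y$, because $q$ has mean zero. Therefore
$$
z'\ \ge\ -\nu+\varrho^2-2\varrho\sqrt{B-b}\,\sinh z\ \ge\ -\nu-(B-b)\sinh^2z\ \ge\ -\nu-4bz^2 .
$$
It follows that $T\ge\int_0^1(\nu+4bz^2)^{-1}dz\ge c\,\nu^{-1/2}$. ∎

### 4.2. Controlling the first eigenspace

By rescaling time, we assume from now on that $b=1$ and $B=2+\nu$.

**Proposition 4.4.** *There is $\nu_0>0$ such that, for $0<\nu\le\nu_0$ and every $f\in E$, some propagator $V$ of duration at most $C\nu^{-1/2}$ satisfies $Vf\perp E$.*

*Proof.* **Step 1. Reduction to $f=\cos x_1$.** Let $f\ne0$. After scaling $f$ and permuting and translating the coordinates, we have
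$$
f=\cos x_1+\sum_{j\ge2}a_j\cos x_j,\qquad|a_j|\le1 .
$$
Let $M_0$ be the constant of Proposition 3.7 for the bounds $(1,2)$. In a time independent of $\nu$ and $f$, the control $\mathrm{diag}(1,2,\dots,2)$ sends $f$ to a multiple of a real mean-zero function $u$ with $\|u-\cos x_1\|\le\varepsilon_{2M_0}$.

Apply Proposition 3.8, with the bounds $(1,2)$, to the family $u\pm i\sin x_1$. Taking real parts, we see that $u$ is sent to a multiple of a translate of $\cos x_1$. We may thus start from $\sqrt2\cos x_1$.

**Step 2. A family of controls.** Put $\xi=x_1$, $\eta=x_2+x_3$ and $s=\sin\xi\sin\eta$. Let $\omega_1=(1,0,0,\dots)$ and $\omega_2=(0,1,1,0,\dots)/\sqrt2$. For a scalar control $g(t)$ with $|g|\le\frac12\le r$, set $\lambda=g^2/r$ and
$$
\beta=\bar bI+(r-\lambda)(\omega_1\otimes\omega_1-\omega_2\otimes\omega_2)-gs\,(\omega_1\otimes\omega_2+\omega_2\otimes\omega_1).
$$
This control is admissible, since $(r-\lambda)^2+g^2\le r^2$. The solution depends only on $(\xi,\eta)$, is even in each variable, and satisfies
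$$
\partial_tm=(B-\lambda)\partial_\xi^2m+2(1+\lambda)\partial_\eta^2m-\sqrt2\,g\,\mathcal Nm,\qquad\mathcal Nm=\partial_\xi(s\,\partial_\eta m)+\partial_\eta(s\,\partial_\xi m).
$$
The operator $\mathcal N$ is symmetric. With $p=\sqrt2\cos\xi$ and $q=\sqrt2\cos\eta$, we have $\mathcal Np=-q\sin^2\xi$ and $\mathcal Nq=-p\sin^2\eta$.

Write $m=a_1p+a_2q+w$ with $w\perp p,q$. Then
$$
\begin{aligned}
a_1'&=-(B-\lambda)a_1+\tfrac g{\sqrt2}\,a_2-\sqrt2\,g\,\langle w,\mathcal Np\rangle,\\
a_2'&=-2(1+\lambda)a_2+\tfrac g{\sqrt2}\,a_1-\sqrt2\,g\,\langle w,\mathcal Nq\rangle .
\end{aligned}\tag{4.1}
$$
The function $w$ is even in both variables and has mean zero, so $\|\partial_\xi w\|^2+\|\partial_\eta w\|^2\ge2\|w\|^2$.

Put $(a_1,a_2)=A(\cos\psi,\sin\psi)$ and $\zeta=\|w\|/A$. Initially $\psi=\zeta=0$, and $m\perp E$ when $\psi=\pi/2$. For small $|g|$, testing the equation with $w$ gives
$$
\tfrac12(\|w\|^2)'\le-(4-C|g|)\|w\|^2+C|g|A\|w\| .
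$$
Consequently, if $\nu$ and $|g|$ are small and $\zeta\le1$,
$$
\frac{A'}A=-2+O(\nu+|g|),\qquad(\zeta^2)'\le-2\zeta^2+Cg^2, \tag{4.2}
$$
$$
\psi'=\frac\nu2\sin2\psi+\frac g{\sqrt2}\cos2\psi+O(g^2+|g|\zeta). \tag{4.3}
$$

**Step 3. The feedback.** Take $g=\kappa\cos2\psi$, where $\kappa>0$ is small and independent of $\nu$. By (2.5), $m$ depends on $g\in L^\infty$ in a Lipschitz way. By (4.1), the map $g\mapsto\kappa\cos2\psi$ is then a contraction on a short time interval, whose length is uniform when $\zeta\le1$ at its start. The closed-loop solution therefore continues as long as $\zeta\le1$, and (4.2) keeps $A$ positive.

Let $H=\nu+\cos^22\psi$. While $\zeta\le1$, (4.3) gives
$$
|H'|\le C\sqrt H\,(\nu+\kappa\sqrt H)\le C(\sqrt\nu+\kappa)H\le H,
$$
provided $\nu$ and $\kappa$ are small. Together with (4.2), this yields
$$
(\zeta^2/H)'\le-\zeta^2/H+C\kappa^2 .
$$
Hence $\zeta^2\le C\kappa^2H$. For small $\kappa$, it follows that $\zeta$ never reaches $1$ and that the error in (4.3) is at most $C\kappa^2H$.

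For $\psi\in[0,\pi/2]$ we have $\sin2\psi\ge1-\cos^22\psi$. If $\nu\le\frac12$ and $\kappa$ is small enough, we obtain
$$
\psi'\ge\tfrac14\kappa H-C\kappa^2H\ge\tfrac18\kappa H .
$$
Thus $\psi$ reaches $\pi/2$ within the time
$$
\frac8\kappa\int_0^{\pi/2}\frac{d\psi}{\nu+\cos^22\psi}\le C\nu^{-1/2}.
$$
∎

### 4.3. Proof of Theorem 4.1

The lower bound is Proposition 4.3. Since $T_*$ is nonincreasing in $B$, it suffices to prove the upper bound for $\nu\le\nu_0$.

Apply Lemma 3.14 (c) and Proposition 3.12 with the bounds $(1,2)$. This gives a propagator $W$, independent of $\nu$, which is a Fourier multiplier supported on $\{|k|\le1\}$. It maps the real mean-zero functions into $E$.

Suppose that the controls applied so far map the real mean-zero functions onto a nonzero subspace $E'\subset E$. Choose $f\in E'\setminus\{0\}$ and take $V$ from Proposition 4.4. Then $WVf=0$, so $WVE'$ is a subspace of $E$ of smaller dimension. Starting from $W$, we reach the propagator $\Pi$ after at most $2d$ such rounds. The total duration is at most $C\nu^{-1/2}$. ∎

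## 5. Conclusion

The pointwise bounds on the diffusion matrix determine how much a parabolic Neural PDE must remember. In dimension $d\ge5$, the input–output map is always injective on the frequencies $|k|^2\le b/(B-b)$. On the remaining frequencies, it can be made exactly equal to any sufficiently small multiple of a prescribed real band-limited operator, including zero. In dimension $d\ge3$, global average pooling and exact interpolation become possible precisely when $B>2b$, and pooling requires a depth of order $(B-2b)^{-1/2}$.

For $d=2,3,4$ we have only bounds on the memory at a general contrast. For $d=2$, the critical contrast is located only between $2$ and $(3+\sqrt5)/2$. We have also not determined the largest gain in Theorem 3.2, nor how the threshold moves when the lower-order controls are large.
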